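\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\overline{\mathcal Y}}
\newcommand{\HB}{\mathcal H_B}
\newcommand{\Reg}{R_{\ell_{\mathrm{def}}}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Regret Bounds for\\
Online Learning-to-Defer with Varying Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-to-Defer (L2D) allows a classifier to pass a query to an expert.
\citet{dang2026} analyze a projected gradient method for online L2D with bandit
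feedback and a changing set of experts. Write $\kappa=BN^{3/2}\rho$, where $N$
counts the actions and $B,\rho$ are the radii of the parameters and the inputs.
Under linear calibration and a zero surrogate minimizability gap, they obtain
expected true deferral regret $O((\kappa+1)T^{2/3})$. A separate argument gives
$O(\kappa\sqrt T+\kappa^2)$ for concentrated scores. We derive both rates, for
the same algorithm and schedules, from one inequality with a short elementary
proof. The key fact is that the second moment of the importance weight is
controlled by the learner's own regret plus a noise term. This replaces the
calibration-slack lemma, the computation of the optimal hinge risk, and the case
analysis over rounds. It also shows that the $\kappa^2$ term is unnecessary and
that concentration is needed only on average.
\end{abstract}

\section{INTRODUCTION}

In Learning-to-Defer (L2D), a model either answers a query or pays an expert to
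answer it \citep{madras2018,mozannar2020}. \citet{dang2026} study an online
version in which the experts on duty change from round to round and the learner
sees only the outcome of the action it takes. Their main result (Theorems~6.4
and~6.5 there) bounds the true deferral regret of a projected gradient method.
The rate is $T^{2/3}$, and it improves to $\sqrt T$ when, on every round, one
action carries almost all of the expected reward.

The difficulty is that importance weighting with exploration rate $\gamma$ has
variance of order $1/\gamma$. The original proof of the first rate accepts this
variance and applies a general consistency transfer theorem. The proof of the
second rate cancels it. To do so, it computes the optimal hinge risk, shows that
calibration has constant slack whenever the greedy action is wrong and at least
three actions are active, and treats three kinds of rounds separately.

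We show that no slack is needed. Suppose that a distribution $q$ on at least two
actions gives each of them probability at least $\gamma/N$. Then $q(a)$ and
$1-q(a)$ are both at least $\gamma/N$, and one of them is at least $1/2$, so
\[
\frac1{q(a)}\le\frac{2N}{\gamma}\bigl(1-q(a)\bigr).
\]
Multiply by the expected reward of $a$ and sum over $a$. The left side bounds the
second moment of the importance weight. The right side is proportional to the
reward that the learner leaves uncollected, which is its regret plus a term that
does not depend on the learner. The regret thus appears on both sides of the
usual gradient descent bound, and we can solve for it.

Our contributions are the following. (\textbf{i}) We prove one self-bounding
regret inequality, valid for all exploration rates and all nonincreasing step
sizes. Beyond the assumed calibration and zero gap, it uses only that the
surrogate is convex and Lipschitz. (\textbf{ii}) We obtain both bounds of
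\citet{dang2026}, with explicit constants, by substituting their two schedules.
(\textbf{iii}) We relax their concentration condition to an average one, and show
that another schedule saves a factor $\sqrt N$. The proofs of the inequality and
of both rates are in Appendix~\ref{app:proof} and invoke no result from the
papers cited.

\section{RELATED WORK}

\paragraph{Learning-to-Defer.}
The score-based surrogate for deferral goes back to \citet{mozannar2020}. The
online model, the algorithm, the assumptions and the two rates considered here
are all due to \citet{dang2026}, and we know of no proof of these rates other
than theirs. Later work on online deferral treats different models, such as
corrected expert answers \citep{montreuil2026} and congested experts
\citep{saketos2026}. The constrained hinge loss is that of \citet{lee2004}. Its
calibration is studied by \citet{pires2016} and \citet{awasthi2022}, among others.

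\paragraph{Online Learning.}
The closest argument to ours is the analysis of the Banditron by
\citet{kakade2008}. They bound the expected squared norm of a Perceptron update
in terms of the mistake indicator, solve for the expected number of mistakes, and
deduce a $T^{2/3}$ rate and a low-noise $\sqrt T$ rate from one inequality. We
borrow this plan. Our part is Lemma~\ref{lem:moment}, which makes it work for
excess risk with stochastic costs and varying action sets, and the observation
that this lemma suffices for both deferral bounds. The gradient descent estimate
is that of \citet{zinkevich2003}. A different technique, introduced by
\citet{hoeven2020}, cancels the gradient term against the gap between the
surrogate and the zero-one loss. The slack argument of \citet{dang2026} is of
that kind. Appendix~\ref{app:comparison} compares their proof with ours.

\section{PRELIMINARIES}

\paragraph{Actions.}
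There are $n\ge2$ classes and $n_e$ experts $g_1,\dots,g_{n_e}$, and $N=n+n_e$.
Action $a\in[n]$ predicts class $a$. Action $n+j$ defers to $g_j$, which costs
$c_j(x,y)\in[0,1]$ on the example $(x,y)$. We write $e_a$ for a unit coordinate
vector and $[u]_+=\max\{u,0\}$.

\paragraph{Linear Scores.}
An input $x\in\mathbb R^d$ is extended to $\widetilde x=(x,1)$, with
$1\le\|\widetilde x\|_2\le\rho$. For a fixed $B>0$, let
\[
\HB=\{W\in\mathbb R^{N\times(d+1)}:\|W\|_F\le B\},\qquad \kappa=BN^{3/2}\rho .
\]
The Euclidean projection onto $\HB$ is denoted by $\Pi_{\HB}$.

\section{LEARNING-TO-DEFER IN THE ONLINE SETTING}

We recall the setting of \citet{dang2026}, written in terms of rewards.
Appendix~\ref{app:setting} checks that the two formulations agree.

\subsection{Problem Formulation}

\paragraph{Problem Setup.}
Inputs $x_t$, sets $A_t$ of available experts, cost functions and label
distributions $p_t$ are fixed in advance for $t=1,\dots,T$, and are otherwise
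arbitrary. The active actions on round $t$ are
$\Y_t=[n]\cup\{n+j:g_j\in A_t\}$, and their number $K_t$ lies between $2$ and
$N$. The learner sees $(x_t,A_t)$ and draws an action $y_t'$ from a distribution
$q_t$ on $\Y_t$. The label $y_t\sim p_t$ is independent of the past and of this
draw. We write $\E_t$ for expectation given everything before round $t$.

\paragraph{Bandit Feedback.}
The reward of an action is one minus its true deferral loss:
\[
r_t(a)=\one\{a=y_t\}\quad(a\in[n]),\qquad r_t(n+j)=1-c_j(x_t,y_t).
\]
The learner observes $r_t(y_t')$. Define the deterministic quantities
\[
s_t(a)=\E\, r_t(a),\qquad s_t^*=\max_{a\in\Y_t}s_t(a),\qquad
S_t=\sum_{a\in\Y_t}s_t(a),\qquad \sigma_t=S_t-s_t^* .
\]
We call $\sigma_t$ the \emph{noise} of round $t$. Note that $1\le S_t\le N$.

\paragraph{Hypothesis Set.}
Let $\Pi_t$ subtract from each active row of a matrix the mean of the active
rows. This is an orthogonal projection. A matrix $W$ has scores
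$u_t(W)=(\Pi_tW)\widetilde x_t$ and predicts
$a_t(W)\in\arg\max_{a\in\Y_t}u_t(W)_a$, with a fixed rule for ties. The
predictors given by $W\in\HB$ form the projected comparator class.

\subsection{Loss Formulation}

\begin{definition}[Surrogate Deferral Risk]
The constrained hinge loss with target $b\in\Y_t$ and the conditional surrogate
deferral risk are
\[
\phi_{t,b}(W)=\sum_{a\in\Y_t\setminus\{b\}}[1+u_t(W)_a]_+,\qquad
F_t(W)=\sum_{b\in\Y_t}s_t(b)\,\phi_{t,b}(W).
\]
We put $F_t^*=\min_{W\in\HB}F_t(W)$.
\end{definition}

\subsection{Regret Formulation}

The true deferral regret is
\[
\Reg(T)=\max_{W\in\HB}\sum_{t=1}^Ts_t(a_t(W))-\sum_{t=1}^T\langle q_t,s_t\rangle .
\]
We bound the regret against the best action of each round, which is at least as
large. Set
\[
\delta_t=s_t^*-\langle q_t,s_t\rangle\in[0,1],\qquad D_T=\sum_{t=1}^T\E\,\delta_t,
\qquad\text{so that}\qquad \E\,\Reg(T)\le D_T\le T .
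\]
Both theorems of \citet{dang2026} make the following two assumptions.
\begin{itemize}
\item[(A1)] \emph{Linear calibration.} For all $t$ and all $W\in\HB$,
$\;s_t^*-s_t(a_t(W))\le F_t(W)-F_t^*$.
\item[(A2)] \emph{Zero surrogate minimizability gap.} Some $W^*\in\HB$ satisfies
$\sum_tF_t(W^*)=\sum_tF_t^*$.
\end{itemize}
Assumption (A1) is automatic when $B\ge N$; see Proposition~\ref{prop:cal}.

\section{SELF-BOUNDING INEQUALITY FOR ONLINE LEARNING}

Algorithm~\ref{alg} is the method of \citet{dang2026}. On each round it takes a
subgradient step on one hinge loss, with target $b_t$ and weight $z_t$. When
$K_t=2$ there are two classes and no available expert, so the feedback reveals
$y_t$.

\begin{algorithm}[ht]
\caption{Projected online gradient descent \citep{dang2026}}
\label{alg}
\begin{algorithmic}[1]
\STATE $W_1=0$
\FOR{$t=1,\dots,T$}
\STATE Draw $y_t'$ from $q_t=(1-\gamma_t)e_{a_t(W_t)}+(\gamma_t/K_t)\one_{\Y_t}$
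and observe $r_t(y_t')$
\STATE Put $(b_t,z_t)=\bigl(y_t',\,r_t(y_t')/q_t(y_t')\bigr)$ if $K_t\ge3$, and
$(b_t,z_t)=(y_t,1)$ if $K_t=2$
\STATE Take any subgradient $G_t$ of $f_t=z_t\phi_{t,b_t}$ at $W_t$
\STATE $W_{t+1}=\Pi_{\HB}(W_t-\eta_tG_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, the schedules are deterministic, with $\gamma_t\in(0,1]$ and
$\eta_1\ge\dots\ge\eta_T>0$. Both choices in line~4 satisfy
\begin{equation}\label{eq:weights}
0\le z_t\le\frac1{q_t(b_t)},\qquad
\E_t\bigl[z_t\one\{b_t=a\}\bigr]=s_t(a)\quad(a\in\Y_t).
\end{equation}
Indeed, the expectation is $q_t(a)s_t(a)/q_t(a)$ for the first choice and
$\Pr(y_t=a)$ for the second. We use nothing else about $(b_t,z_t)$.

\begin{lemma}[Second Moment]\label{lem:moment}
On every round, $\displaystyle\E_tz_t^2\le\frac{2N}{\gamma_t}(\sigma_t+\delta_t)$.
\end{lemma}

Inserting this lemma into the gradient descent bound gives our main inequality.

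\begin{theorem}[Self-Bounding Inequality]\label{thm:main}
Under \textup{(A1)} and \textup{(A2)}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
D_T\le\sum_{t=1}^T\gamma_t+\frac{2B^2}{\eta_T}
+N^2\rho^2\sum_{t=1}^T\frac{\eta_t}{\gamma_t}\bigl(\sigma_t+\E\,\delta_t\bigr).
\end{equation}
\end{theorem}

Both proofs are in Appendix~\ref{app:main}.

\section{REGRET BOUNDS FOR ONLINE L2D}

The two rates differ only in how the last sum in \eqref{eq:main} is handled. For
the first, we use $\sigma_t+\delta_t\le N$.

\begin{theorem}[True Deferral Regret]\label{thm:general}
Assume \textup{(A1)} and \textup{(A2)}. With $\eta_t=B/(N^{3/2}\rho\,t^{2/3})$ and
$\gamma_t=\min\{1/2,t^{-1/3}\}$, Algorithm~\ref{alg} satisfies
\[
\E\,\Reg(T)\le\bigl(5BN^{3/2}\rho+\tfrac32\bigr)T^{2/3}.
\]
\end{theorem}

For the second, $\eta_t/\gamma_t$ is a small constant, and we move the terms
$\E\,\delta_t$ to the left side.

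\begin{theorem}[Concentrated-Score Regret]\label{thm:conc}
Assume \textup{(A1)} and \textup{(A2)}. With $\gamma_t=\min\{1/2,\kappa/\sqrt t\}$
and $\eta_t=\gamma_t/(4N^3\rho^2)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:conc}
\E\,\Reg(T)\le12BN^{3/2}\rho\sqrt T+\frac1N\sum_{t=1}^T\sigma_t .
\end{equation}
In particular, if the scores are concentrated, meaning that
$s_t^*/S_t\ge1-1/\sqrt T$ for all $t$, then
\[
\E\,\Reg(T)\le(12BN^{3/2}\rho+1)\sqrt T .
\]
\end{theorem}

The substitutions are carried out in Appendix~\ref{app:rates}.
Theorem~\ref{thm:general} is Theorem~6.4 of \citet{dang2026}. Their Theorem~6.5
assumes concentrated scores, $T\ge16$ and $B\ge N$. In that case $\kappa\ge1$,
so Theorem~\ref{thm:conc} gives $13\kappa\sqrt T$, which implies their bound
$O(\kappa\sqrt T+\kappa^2)$.

\begin{remark}[Concentration on average]
If an expert is a best action on round $t$, then $S_t\ge1+s_t^*\ge2s_t^*$. For
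$T>4$, concentration on every round therefore means that deferring is never
optimal. The bound \eqref{eq:conc} does not require this. Since $\sigma_t\le N$,
it keeps its order when $O(\kappa\sqrt T)$ rounds are not concentrated.
\end{remark}

\begin{remark}[Dependence on $N$]
Take $\gamma_t=\min\{1,BN\rho/\sqrt t\}$ and $\eta_t=\gamma_t/(2N^2\rho^2)$. If
$\sqrt T\ge BN\rho$, then \eqref{eq:main} gives
$D_T\le6BN\rho\sqrt T+\frac12\sum_t\sigma_t+\frac12D_T$. Otherwise
$D_T\le T\le BN\rho\sqrt T$. Hence $D_T\le12BN\rho\sqrt T+\sum_t\sigma_t$.
Concentrated scores satisfy $\sigma_t\le S_t/\sqrt T\le(\sigma_t+1)/\sqrt T$, so
$\sigma_t\le2/\sqrt T$ for $T\ge4$. The expected regret is then at most
$(12BN\rho+2)\sqrt T$.
\end{remark}

\section{CONCLUSION}

Both regret bounds for online L2D with varying experts follow from the standard
gradient descent estimate, once the second moment of the importance weight is
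bounded by regret plus noise. The argument does not depend on the shape of the
hinge. It applies unchanged to any convex $\sqrt N\rho$-Lipschitz losses
$\phi_{t,b}$ for which (A1) and (A2) hold.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2022)]{awasthi2022}
P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong.
Multi-class $\mathcal H$-consistency bounds. In \emph{NeurIPS}, 2022.

\bibitem[\'Avila Pires and Szepesv\'ari(2016)]{pires2016}
B.~\'Avila Pires and C.~Szepesv\'ari.
Multiclass classification calibration functions. arXiv:1609.06385, 2016.

\bibitem[Dang et~al.(2026)]{dang2026}
Dang Hoang Duy, Y.~Montreuil, M.~Meyer, A.~Carlier, L.~X. Ng, and W.~T. Ooi.
Online learning-to-defer with varying experts. In \emph{AISTATS}, 2026.
arXiv:2605.12340.

\bibitem[Kakade et~al.(2008)]{kakade2008}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Efficient bandit algorithms for online multiclass prediction. In \emph{ICML}, 2008.

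\bibitem[Lee et~al.(2004)]{lee2004}
Y.~Lee, Y.~Lin, and G.~Wahba.
Multicategory support vector machines.
\emph{Journal of the American Statistical Association}, 99(465):67--81, 2004.

\bibitem[Madras et~al.(2018)]{madras2018}
D.~Madras, T.~Pitassi, and R.~Zemel.
Predict responsibly: Improving fairness and accuracy by learning to defer.
In \emph{NeurIPS}, 2018.

\bibitem[Montreuil et~al.(2026)]{montreuil2026}
Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi.
A query is not a commitment: Learning to correct expert answers in online
deferral. arXiv:2610.07084, 2026.

\bibitem[Mozannar and Sontag(2020)]{mozannar2020}
H.~Mozannar and D.~Sontag.
Consistent estimators for learning to defer to an expert. In \emph{ICML}, 2020.

\bibitem[Saketos et~al.(2026)]{saketos2026}
V.~Saketos, W.~Reveillard, A.~Proutiere, S.~Dalleiger, and M.~Xiao.
To defer or not to defer? Online learning with LLMs and congested experts.
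arXiv:2610.15128, 2026.

\bibitem[van~der Hoeven(2020)]{hoeven2020}
D.~van~der Hoeven.
Exploiting the surrogate gap in online multiclass classification.
In \emph{NeurIPS}, 2020. arXiv:2007.12618.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Discussion of the original proof}
\label{app:comparison}

In this appendix, results called ``their'' are numbered as in \citet{dang2026}.

\textbf{The general rate.}
Their proof and ours share three ingredients: calibration, gradient descent and a
second-moment bound. We apply calibration directly on each round, in place of
their transfer theorem (5.1, with Lemmas~D.1--D.4). That theorem covers general
concave calibration functions, which neither rate needs. We also regard the
centering $\Pi_t$ as part of the loss, so that a Lipschitz constant replaces their
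row-by-row computations (Lemmas~6.2 and~F.1).

\textbf{The concentrated-score rate.}
Here the mechanism changes. Their proof identifies the optimal hinge risk and
places its minimizer in the ball (Theorem~F.4 and Appendix~C). It then proves a
calibration slack of $1/4$ (Lemma~F.2) and two second-moment bounds (Lemma~F.3).
Finally it separates rounds with two actions, rounds with a wrong greedy action,
and rounds with a correct one. Our Lemma~\ref{lem:moment} replaces all of these
steps, and the same lemma serves for the general rate. Their conditions $B\ge N$
and $T\ge16$ support the slack argument, and Theorem~\ref{thm:conc} does without
them.

\section{Discussion of the algorithm and the assumptions}
\label{app:setting}

\textbf{The algorithm.}
\citet{dang2026} define an estimated loss $\widehat\Phi_t$ and evaluate it at
centered matrices. At most one of its importance weights is nonzero, and
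$\widehat\Phi_t(\Pi_tW)=z_t\phi_{t,b_t}(W)=f_t(W)$. Their update direction is
$\Pi_t\widehat G_t$ with $\widehat G_t\in\partial\widehat\Phi_t(\Pi_tW_t)$. As
$\Pi_t$ is self-adjoint,
\[
f_t(W)-f_t(W_t)\ge\langle\widehat G_t,\Pi_t(W-W_t)\rangle
=\langle\Pi_t\widehat G_t,W-W_t\rangle\qquad\text{for all }W .
\]
So their direction is a subgradient of $f_t$ at $W_t$, as in Algorithm~\ref{alg}.

\textbf{The assumptions.}
Their calibration hypothesis, with $\Gamma(u)=u$ and $\epsilon=0$, bounds the
excess zero-one risk by the excess hinge risk under the distribution $s_t/S_t$.
Both excesses are relative to the projected class. Every active action $a$ is
predicted by a small positive multiple of $e_a\widetilde x_t^\top$, so the two
excesses are $(s_t^*-s_t(a_t(W)))/S_t$ and $(F_t(W)-F_t^*)/S_t$. This is (A1).
Their surrogate minimizability gap is $\inf_{W\in\HB}\sum_tF_t(W)-\sum_tF_t^*$.
By compactness it vanishes exactly when (A2) holds.

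\textbf{The bound $B$.}
The following fact is known \citep[see][]{awasthi2022,dang2026} and is not used in
Appendix~\ref{app:proof}. It shows that for $B\ge N$ our theorems need only (A2).

\begin{proposition}\label{prop:cal}
If $B\ge N$, then \textup{(A1)} holds.
\end{proposition}

\begin{proof}
Put $v_a=[1+u_t(W)_a]_+$ for $a\in\Y_t$. The active scores sum to zero, so
$\sum_av_a\ge K_t$ and $v_{a_t(W)}\ge1$. Therefore
\[
F_t(W)=\sum_a\bigl(\sigma_t+s_t^*-s_t(a)\bigr)v_a
\ge K_t\sigma_t+s_t^*-s_t(a_t(W)).
\]
If $a^*$ is a best action, the matrix
$(K_te_{a^*}-\one_{\Y_t})\widetilde x_t^\top/\|\widetilde x_t\|_2^2$ has norm at
most $\sqrt{K_t(K_t-1)}\le B$ and risk $K_t\sigma_t$. Hence $F_t^*\le K_t\sigma_t$.
\end{proof}

\section{Proof of the regret bounds}
\label{app:proof}

\subsection{Proof of the self-bounding inequality}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
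There are at least two active actions, and each has probability at least
$\gamma_t/N$. So for $a\in\Y_t$, both $q_t(a)$ and $1-q_t(a)$ are at least
$\gamma_t/N$, and the larger is at least $1/2$. Thus
$q_t(a)(1-q_t(a))\ge\gamma_t/(2N)$. By \eqref{eq:weights},
\[
\E_tz_t^2\le\E_t\frac{z_t}{q_t(b_t)}=\sum_{a\in\Y_t}\frac{s_t(a)}{q_t(a)}
\le\frac{2N}{\gamma_t}\sum_{a\in\Y_t}s_t(a)\bigl(1-q_t(a)\bigr).
\]
The last sum equals $S_t-\langle q_t,s_t\rangle=\sigma_t+\delta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\langle q_t,s_t\rangle\ge s_t(a_t(W_t))-\gamma_t$, assumption (A1) gives
$\delta_t\le\gamma_t+F_t(W_t)-F_t^*$. By \eqref{eq:weights}, $\E_tf_t(W)=F_t(W)$
for $W=W_t$ and for the deterministic matrix $W=W^*$ of (A2). Summing over $t$,
\begin{equation}\label{eq:transfer}
D_T\le\sum_{t=1}^T\gamma_t+\E\sum_{t=1}^T\bigl(f_t(W_t)-f_t(W^*)\bigr).
\end{equation}

Each $\phi_{t,b}$ is convex, and for all matrices $W,W'$,
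\[
|\phi_{t,b}(W)-\phi_{t,b}(W')|\le\|u_t(W-W')\|_1\le\sqrt N\rho\,\|W-W'\|_F .
\]
Hence $\|G_t\|_F^2\le N\rho^2z_t^2$. Let $V_t=\|W_t-W^*\|_F^2\le4B^2$. Projecting
onto $\HB$ does not increase the distance to $W^*$, so
$V_{t+1}\le\|W_t-\eta_tG_t-W^*\|_F^2$. Expanding the square gives
\[
f_t(W_t)-f_t(W^*)\le\langle G_t,W_t-W^*\rangle
\le\frac{V_t-V_{t+1}}{2\eta_t}+\frac{N\rho^2}{2}\,\eta_tz_t^2 .
\]
With $1/\eta_0=0$, and because $1/\eta_t$ is nondecreasing,
\[
\sum_{t=1}^T\frac{V_t-V_{t+1}}{2\eta_t}
\le\sum_{t=1}^T\frac{V_t}2\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)
\le\frac{2B^2}{\eta_T}.
\]
Substitute the last two displays into \eqref{eq:transfer} and bound $\E z_t^2$ by
Lemma~\ref{lem:moment}. This is \eqref{eq:main}.
\end{proof}

\subsection{Proof of the two rates}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $\sigma_t+\delta_t\le S_t\le N$, $\;N^3\rho^2\eta_t=\kappa t^{-2/3}$, and
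$\frac12t^{-1/3}\le\gamma_t\le t^{-1/3}$. Since
$\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, inequality \eqref{eq:main} gives
\[
D_T\le2\kappa T^{2/3}+(1+2\kappa)\sum_{t=1}^Tt^{-1/3}
\le\bigl(5\kappa+\tfrac32\bigr)T^{2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
We may assume $\sqrt T\ge2\kappa$, as otherwise $D_T\le T\le2\kappa\sqrt T$. Then
$\gamma_T=\kappa/\sqrt T$ and $2B^2/\eta_T=8\kappa\sqrt T$. Also
$\sum_t\gamma_t\le2\kappa\sqrt T$ and $N^2\rho^2\eta_t/\gamma_t=1/(4N)$. So
\eqref{eq:main} gives
\[
D_T\le10\kappa\sqrt T+\frac1{4N}\Bigl(\sum_{t=1}^T\sigma_t+D_T\Bigr).
\]
As $1/(4N)\le1/8$, we get
$D_T\le\frac{80}7\kappa\sqrt T+\frac2{7N}\sum_t\sigma_t$, which implies
\eqref{eq:conc}. For concentrated scores, $\sigma_t\le S_t/\sqrt T\le N/\sqrt T$,
so the last term of \eqref{eq:conc} is at most $\sqrt T$.
\end{proof}

\end{document}
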